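# The Speed of Reinforcement Learning in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, extensive-form games, rate of convergence

JEL Classification: C72, D83

MSC2020 subject classification: primary: 91A18, 91A26; secondary: 68Q32

## Abstract

This paper asks how fast subgame-perfect play can be learned when the choice at each node depends only on the payoffs previously received there. We consider finite perfect-information games without relevant ties. Suppose a player recalls two past payoffs of an action and trusts her memory only when they agree. In every game of depth $d$, at most $C^d t^{d/(d+1)}$ of the first $t$ plays are then expected to be off equilibrium, where $C$ depends on the branching of the tree. No player needs to know $d$. This bound lies on the efficient frontier of all such local rules: for every $\gamma\ge1$, the exponent $(d/(d+1))^\gamma$ can be attained with a constant $\exp(O(d^\gamma))$, and cannot be attained with a constant $\exp(o(d^\gamma))$. A power law that does not deteriorate with depth forces a doubly exponential constant, and logarithmically many mistakes force a tower of exponentials. In games with no ties at all, linearly many plays suffice.

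## 1 Introduction

Very naive players can learn backward induction. Jehiel and Samet [7] and Laslier and Walliser [9] proved this for particular rules that reinforce actions rather than strategies. Pak [11] and Pak and Xu [12] proved it for a broad class of valuation rules, in games where one player is indifferent between two outcomes only if all players are. These results suggest that subgame-perfect Nash equilibrium (SPNE) demands almost no rationality.

They do not say how long learning takes. As Ellison [3] argued in another setting, a limit theorem predicts little if the limit is too far away. Pak [11] raises this objection himself. He points to a conflict between good finite-time behavior, which requires much exploration, and good limit behavior, which requires little. His remedy is to let the error in the valuation of an action shrink as the action is used, and he supports it with simulations in games of depth three.

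We determine how far this conflict can be resolved. Call a rule *local* if the choice at a node depends only on the earlier choices and payoffs at that node. Call a play a *mistake* if it is not a SPNE path. There are three groups of results.

First, experience alone is a poor guide to exploration. Both of Pak's models can need a number of plays doubly exponential in the depth $d$ before they follow the SPNE path even once. A small change repairs this: the chance of an error should be proportional to the *disagreement* among the past payoffs of the action. Every rule of this kind makes at most $C^dt^{d/(d+1)}$ mistakes in expectation. The constant is polynomial in the size of a full tree of depth $d$.

Second, we find the trade-off between the constant, which measures the initial delay, and the exponent, which measures the eventual speed. For $\gamma\geq 1$, making the frequency of mistakes decay roughly like $t^{-\gamma/d}$ costs a constant whose logarithm is of order $d^\gamma$. This cost is both sufficient and necessary. Necessity holds for every local rule, whatever its memory or computing power, and already in two-player games with three outcomes.

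Third, ties decide which regime applies. Without ties, a valuation rule stops making mistakes after fewer than three plays per terminal node. With ties that matter to other players, a power-law learning curve in a one-move game already implies a doubly exponential delay in some longer games.

The closest lower bounds come from tree search. Coquelin and Munos [2] and Orseau and Munos [10] proved tower and doubly exponential bounds for UCT [8], a polynomial variant of UCT, and the search rule of AlphaZero. We borrow their chain-shaped games, and the idea in [10] of starting the recursion with a stretch of the chain on which visits are halved. Their arguments use the formulas of those algorithms. Ours use only a rule's performance guarantee, so they show that no redesign of the rule at a node removes the phenomenon.

The closest upper bounds assume more than we do. Hou [6] obtains regret of order $t^{d/(d+1)}$ for agents on a tree who share an adversarially chosen cost, together with a lower bound for a restricted class of policies. His agents tune their exploration to $d$ and are told the probability with which they are reached. Scheid et al. [13] obtain rates for self-interested agents on a tree, using transfers, observed actions and parameters tuned to the depth. Our players may have conflicting interests, send no messages, and know nothing about the tree.

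Section 2 sets out the model. Section 3 gives the conditions on valuations, examples, and the results, and Section 4 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 The Model

A finite perfect-information game $\mathcal G$ without chance moves is played in periods $t=1,2,\dots$. Payoffs lie in $[0,1]$. The actions at a decision node $z$ form a numbered set $A_z$ with at least two elements. Action $a$ leads to node $\zeta(a)$, and $\mathcal G_z$ is the subgame at $z$. The *height* of $z$ is the largest number of moves in a path of $\mathcal G_z$. The *depth* of $\mathcal G$ is the height of its root.

An *outcome* is the payoff vector of a terminal node. As in [11], $\Gamma$ is the class of games in which two terminal nodes that give the same payoff to one player give the same payoff to every player. In these games a player's own payoff identifies the outcome. Let $\Gamma(d,B)$ consist of the games in $\Gamma$ with depth at most $d$ and at most $B$ actions at each node.

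By backward induction, all SPNE of a subgame $\mathcal G_z$ of a game in $\Gamma$ have the same outcome $o(z)$. Write $o(a)=o(\zeta(a))$, and call $a\in A_z$ *optimal* if $o(a)=o(z)$. A path is a SPNE path exactly when all its actions are optimal. Let $D(t)$ be the number of mistakes in the first $t$ plays.

The *history at $z$* lists, for each earlier visit to $z$, the action taken there and the payoff its mover received. A *local rule* specifies, for each player and each number of actions, a map from such histories to probability distributions over the actions. The same maps are used in every game, and different nodes randomize independently. Thus a choice does not depend on the rest of the tree or on periods in which the node was not reached. The two models of [11] are local, as is any scheme that runs a copy of a fixed bandit algorithm at each node.

The *record* of an action is the list of payoffs its owner has received after taking it. In a *valuation process*, the mover at each visit assigns a valuation $v(a)$ to every available action and takes one with the highest valuation. Ties are broken uniformly at random.

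## 3 Dissent-Driven Valuation Process

If the record of $a$ has $m$ entries, put

$$q_a(x)=\frac{\text{number of entries equal to }x}{m+1},\qquad \delta_a=1-\max_x q_a(x).$$

We call $\delta_a$ the *dissent* in the record. It is small only when the record is both long and nearly unanimous. A valuation process is *dissent-driven* if, for some constant $L\ge1$, the following hold at every visit, conditionally on the past.

**Assumption (D1).** *The valuations of the actions at a node are independent, and their distributions depend only on the history at that node.*

**Assumption (D2).** *For every action $a$ and payoff $x$, $P(v(a)\ne x)\le L\,(1-q_a(x))$.*

**Assumption (D3).** *For every action $a$, $P(v(a)>1)\ge\delta_a/L$.*

Assumption (D2) says that a nearly unanimous record is nearly always believed. Assumption (D3) says that disagreement in the record produces a proportional chance of excessive optimism. The players may satisfy the assumptions in different ways.

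### 3.1 Examples of Valuation Processes

In Pak's *simple recollection model*, each action has an urn holding one wild card and one card for each entry of its record. The player draws a card and uses the payoff on it as the valuation. If she draws the wild card, she uses a fresh copy of a random variable $\varepsilon$ with full support on $\mathbb R$.

Define the *double recollection model* with the same urns. The player now draws twice, with replacement. If both cards show the same payoff, that payoff is the valuation. Otherwise she uses a fresh copy of $\varepsilon$.

**Proposition 1.** *The double recollection model satisfies (D1)–(D3) with $L=\max\{2,\,1/P(\varepsilon>1)\}$.*

*Proof.* Assumption (D1) holds by construction. Both cards show $x$ with probability $q_a(x)^2\ge1-2(1-q_a(x))$, which gives (D2). A fresh value is used with probability $1-\sum_xq_a(x)^2\ge\delta_a$, which gives (D3). □

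Simple recollection satisfies (D1) and (D2) but not (D3), because its chance of excessive optimism depends only on the length of the record. Pak's other example is the *sample averaging model*. There the valuation of an action taken $m$ times is the sum of its record plus a fresh copy of $\varepsilon$, divided by $\max\{1,m\}$. Both models can be extremely slow.

**Proposition 2.** *Consider the simple recollection model, or the sample averaging model with $E|\varepsilon|<\infty$. There is a constant $h$ such that, for every $d>h$, some one-player game in $\Gamma(d,2)$ has the following property. With probability at least $1/2$, all of the first $2^{2^{d-h}}$ plays are mistakes.*

### 3.2 Main Results

The first theorem shows what the second draw achieves.

**Theorem 1.** *Let $\mathcal G\in\Gamma(d,B)$, and suppose the valuation process satisfies (D1)–(D3). There is a random variable $K$ with $EK\le(200B^5L^3)^d$ such that, almost surely,*

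$$D(t)\le K\,(t+1)^{d/(d+1)}\quad\text{for all }t.$$

For fixed $B$ and $L$, the expected frequency of mistakes therefore stays below $\eta$ after $\exp(O(d^2+d\log(1/\eta)))$ plays. The bound does not depend on the number of players or on the gaps between payoffs. It also holds in each subgame, with $t$ counting the visits to that subgame.

For intuition, consider a *ladder*: a chain of decision nodes $z_d,\dots,z_1$ followed by a terminal node $z_0$. At $z_j$ the mover either exits, which ends the game, or continues to $z_{j-1}$. Suppose there is one player, and each exit pays more than everything after it. Let $n_j$ be the number of visits to $z_j$, so that $n_d=t$.

Under simple recollection, the player continues at $z_j$ with probability about $1/n_{j-1}$. Hence $n_{j-1}\approx\sqrt{n_j}$, and the bottom of the ladder receives only about $t^{2^{-d}}$ visits. Anything valuable hidden there goes unnoticed for a doubly exponential time.

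Under double recollection, the player at $z_j$ can tell that experiments are taking place below her, because they leave about $n_{j-2}$ dissenting cards in her urn. Hence $n_{j-1}/n_j\approx n_{j-2}/n_{j-1}$, where $n_{-1}=1$ accounts for the wild card. The counts form a geometric progression from $1$ to $t$ with ratio $t^{1/(d+1)}$. Exploration thus adjusts to the depth although no one knows it. This calculation is only a guide. The proof rests on Lemma A.2, which shows that the record of an action can never become too nearly unanimous on a wrong outcome.

The next theorem describes the trade-off. Let $\Gamma^*(d)$ be the finite set of two-player games in $\Gamma(d,2)$ whose outcomes are among

$$(\tfrac12,0),\qquad(0,\tfrac12),\qquad(1,1).$$

For a given local rule, let $M_d(t)$ be the maximum of $ED(t)$ over $\Gamma^*(d)$. In Theorems 2 and 3, each bound on $M_d(t)$ is assumed for all $d,t\ge1$, with constants $K_d\ge3$.

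**Theorem 2.** *Let $\gamma\ge1$ and $\alpha_d=(d/(d+1))^\gamma$.*

*(a) There is a deterministic local rule, depending only on $\gamma$, with the following property. For every $B$ there is a constant $c$ such that, for all $d,t\ge1$ and all games in $\Gamma(d,B)$,*

$$D(t)\le\exp(c\,d^\gamma)\,t^{\alpha_d}.$$

*(b) If any local rule satisfies $M_d(t)\le K_d\,t^{\alpha_d}$, then $\limsup_{d}\,(\log K_d)/d^\gamma>0$.*

So for $p,\gamma\ge1$, a guarantee of the form $\exp(O(d^p))\,t^{(d/(d+1))^\gamma}$ is attainable if and only if $p\ge\gamma$. The case $\gamma=1$ shows that the exponential constant in Theorem 1 cannot be made subexponential.

Part (a) of the next theorem shows that the exponents in Theorem 1 cannot be lowered by more than a summable sequence. Parts (b) and (c) give the price of more ambitious learning curves. Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$.

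**Theorem 3.** *The following hold for every local rule.*

*(a) If $M_d(t)\le C^dt^{\alpha_d}$ with $0<\alpha_d\le\frac d{d+1}$, then $\sum_d\left(\frac d{d+1}-\alpha_d\right)<\infty$.*

*(b) If $M_d(t)\le K_d\,t^\alpha$ with $0<\alpha<1$, then $\limsup_d\,(\log\log K_d)/d\ge\log(1/\alpha)$.*

*(c) If $M_d(t)\le K_d\log_2(1+t)$, then there is a constant $c$ such that $K_d\ge\mathrm{tw}(d-c)$ for infinitely many $d$.*

By part (b), no local rule can keep the expected frequency of mistakes below $\eta$ from a time polynomial in $2^d$ and $1/\eta$ onward, for all $d$ and $\eta$.

### 3.3 The Role of Ties

The lower bounds use subgames that return the same payoff again and again, and so look like terminal nodes. This cannot happen when payoffs are *generic*, meaning that each player's payoffs at different terminal nodes are different. A player can then judge how much remains unseen from the number of different payoffs she has met, in the spirit of Good [5].

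Suppose the record of $a$ has $N$ entries, with $W$ distinct values among them. In the *novelty model*, $v(a)=3$ if $N=0$, and $v(a)=2$ if $1\le N<3W-1$. Otherwise $v(a)$ is the latest entry.

**Theorem 4.** *Let $\mathcal G$ have generic payoffs and $n$ terminal nodes. In the novelty model, every play after the first $3n-2$ follows the SPNE path. Conversely, for every local rule there are generic payoffs on the same tree for which the expected total number of mistakes is at least $(n-1)/2$.*

Outside $\Gamma$, experiments by one player may leave another player's payoff unchanged. They then create no dissent, and no local rule has a guarantee like that of Theorem 1.

**Theorem 5.** *Suppose all players use the same local rule, and $ED(t)=O(t^\alpha)$ in the one-move game with payoffs $\frac12$ and $0$, where $0<\alpha<1$. There is a constant $h$ such that, for every $d>h$, some game of depth $d$ with two actions per node and a unique SPNE has the following property. With probability at least $1/2$, all of the first $\lfloor2^{\alpha^{-(d-h)}}\rfloor$ plays are mistakes.*

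## 4 Concluding Remarks

The convergence theorems show that little rationality is needed to learn backward induction eventually. Theorems 1 and 2 show that little more is needed to reach the efficient frontier of local learning: a player has only to distrust two memories that disagree. They also show that the conflict between finite-time and limit behavior cannot be removed. If learning follows a power law, as the Power Law of Practice discussed by Erev and Roth [4] suggests, then either the learning curve flattens as games get longer or the delay becomes doubly exponential.

The results have limits. The lower bounds are worst-case statements. Those in Theorems 2 and 3 constrain a rule across all depths, and not at one depth known in advance. They also rely on locality, so they do not cover players who consult the calendar or pool information across nodes. Finally, the upper bounds treat disagreement among payoffs as a sign of unfinished learning. With chance moves, disagreement persists in equilibrium, and we leave the optimal rates for that case open.

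## A Upper Bounds

Give each decision node its own independent sequence of random numbers, and use the $k$-th of them at its $k$-th visit. By induction on height, this defines for each node $z$ an infinite *play sequence* of paths of $\mathcal G_z$. If the $k$-th visit to $z$ takes $a$ for the $m$-th time, the $k$-th path consists of $a$ followed by the $m$-th path of $\zeta(a)$. The play sequence of the root has the law of the repeated game. The play sequence of $z$ depends only on the random numbers in $\mathcal G_z$.

Among the first $n$ paths of $z$, let

- $N_n(a)$ be the number that begin with $a$;
- $D_z(n)$ be the number that are not SPNE paths of $\mathcal G_z$;
- $R^y_z(n)$ be the number whose outcome is not $y$.

A subscript $a$ stands for $\zeta(a)$. When $z$ is fixed, $a^*$ is a fixed optimal action at $z$, $u(y)$ is the mover's payoff from outcome $y$, and $u^*=u(o(z))$. We write $q_a(y)$ for $q_a(u(y))$. In a game in $\Gamma$, every non-optimal action $b$ has $u(o(b))<u^*$. After $m$ uses of $a$,

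$$1-q_a(y)=\frac{R_a^y(m)+1}{m+1},\qquad R_a^{o(a)}(m)\le D_a(m).\tag{1}$$

Also,

$$D_z(n)=\sum_{b\text{ not optimal}}N_n(b)+\sum_{a\text{ optimal}}D_a(N_n(a)).\tag{2}$$

### A.1 Dissent-Driven Valuations

Let $\pi_k(a)$ be the probability of taking $a$ at the $k$-th visit to $z$, given the history at $z$. Put $\Pi_n(a)=\sum_{k\le n}\pi_k(a)$.

**Lemma A.1.** *For each decision node $z$ there is a random variable $\Lambda_z\ge1$, determined by the random numbers in $\mathcal G_z$, whose conditional expectation given the random numbers strictly below $z$ is at most $2B$. For all $a\in A_z$, all $n$ and all real $m\ge1$,*

$$N_n(a)\le2\Pi_n(a)+\Lambda_z,\qquad\sum_{k\le n:\ N_{k-1}(a)<m}\pi_k(a)\le6\Lambda_zm.\tag{3}$$

*Proof.* Condition on the random numbers below $z$. An indicator $I$ with mean $\pi$ satisfies $Ee^I\le e^{2\pi}$ and $Ee^{-I}\le e^{-\pi/2}$. So $\exp(N_n(a)-2\Pi_n(a))$ and $\exp(\Pi_n(a)/2-N_n(a))$ are nonnegative supermartingales starting at one.

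Let $\Lambda_z$ be the supremum of $1$ and of these two exponents over all $a$ and $n$. The maximal inequality gives $P(\Lambda_z>x)\le2Be^{-x}$ for $x\ge1$. Hence $E\Lambda_z\le1+\log(2B)\le2B$.

The first bound in (3) is immediate. The sum in the second equals $\Pi_{n'}(a)$ for some $n'$ with $N_{n'}(a)<m+1$. It is therefore at most $2(m+1+\Lambda_z)\le6\Lambda_zm$. □

Put $K_z=1$ at terminal nodes, and at decision nodes put

$$K_z=100B^3L^3\,\Lambda_z\max_{a\in A_z}K_a.$$

The next two proofs are carried out on a fixed realization. Probabilities in them refer to the distributions of the valuations in force at the visit under consideration. Since (3) holds for all $m$ at once, $m$ may depend on the realization.

**Lemma A.2.** *For every node $z$, outcome $y\ne o(z)$ and $n\ge0$,*

$$n+1\le K_z\,(R_z^y(n)+1).$$

*Proof.* At a terminal node $R^y_z(n)=n$. Let $z$ be a decision node, and assume the lemma for its successors. Write $K=\max_aK_a$, $\Lambda=\Lambda_z$ and $\rho=1/(2L^2K)$. We first show that, at every visit,

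$$P(v(a^*)\ge u^*)\ge\rho.\tag{4}$$

If $1-q_{a^*}(o(z))\le1/(2L)$, then (D2) gives $P(v(a^*)=u^*)\ge1/2$. Otherwise (1) and the induction hypothesis give $\delta_{a^*}\ge\min\{1/(2L),1/K\}$, and (4) follows from (D3).

Fix $y$ and $n$. Put $r=R_z^y(n)+1$ and $m=2LBr$, and consider a visit $k\le n$. By (1) and (D2), any action already taken at least $m$ times satisfies

$$P(v(a)\ne u(y))\le Lr/m=1/(2B).\tag{5}$$

Call $a$ *trusted* at this visit if $o(a)=y$ and $N_{k-1}(a)\ge m$. Let $p_k$ be the probability of taking an untrusted action. If no action is trusted, then $p_k=1$.

If some action is trusted, then $u(y)<u^*$. By (5), with probability at least $1/2$ all trusted actions have valuation $u(y)$. If in addition some untrusted action has valuation at least $u(y)$, then an untrusted action is among the maximizers. By independence and uniform tie-breaking,

$$p_k\ge\frac{P(v(a)\ge u(y))}{2B}\quad\text{for every untrusted }a.\tag{6}$$

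Divide the first $n$ visits into two kinds.

At a visit of the first kind, some untrusted action has been taken at least $m$ times. Then $p_k\ge1/(4B)$ by (5) and (6). By the induction hypothesis, an action with $o(a)\ne y$ is taken fewer than $Kr$ times in the first $n$ visits. So every untrusted action has been taken fewer than $Km$ times. By (3), the sum of $p_k$ over visits of this kind is at most $6B\Lambda Km$. There are therefore at most $24B^2\Lambda Km$ of them.

At a visit of the second kind, every untrusted action has been taken fewer than $m$ times. Since $a^*$ is untrusted, (4) and (6) give $p_k\ge\rho/(2B)$. By (3), the sum of $p_k$ over these visits is at most $6B\Lambda m$. There are therefore at most $24B^2L^2\Lambda Km$ of them.

Together these give $n\le48B^2L^2\Lambda Km=96B^3L^3\Lambda Kr$, so $n+1\le K_zr$. □

The next proof compares the chance of a mistake with the chance of taking the optimal action. This device is due to Agrawal and Goyal [1].

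**Lemma A.3.** *If $z$ has height at most $h$, then $D_z(n)+1\le K_z(n+1)^{h/(h+1)}$ for all $n\geq 0$.*

*Proof.* The claim is trivial at terminal nodes. Let $z$ be a decision node, and assume the lemma for $h-1$. Keep the notation $K,\Lambda,\rho$, and put $m=(n+1)^{h/(h+1)}$.

Let $e_k(a)=P(v(a)\ne u(o(a)))$ at visit $k$. By (D2), (1) and the induction hypothesis,

$$e_k(a)\le LKm^{-1/h}\quad\text{whenever }N_{k-1}(a)\ge m.\tag{7}$$

Let $b$ be non-optimal, and let $F$ be the event that every action other than $a^*$ has valuation below $u^*$. If $b$ is taken with $v(b)=u(o(b))$, then $F$ occurs and $v(a^*)\ne u^*$. By independence, $\pi_k(b)\le e_k(b)+P(F)e_k(a^*)$. By (4), $\pi_k(a^*)\ge P(F)\rho$. Therefore

$$\pi_k(b)\le e_k(b)+\min\{e_k(a^*),\ \pi_k(a^*)/\rho\}.\tag{8}$$

We now sum $\pi_k(b)$ over $k\le n$. By (3), the visits with $N_{k-1}(b)<m$ contribute at most $6\Lambda m$. At the other visits use (8) and bound $e_k(b)$ by (7). Bound the minimum by (7) when $N_{k-1}(a^*)\ge m$, and by its second term and (3) otherwise. Since $nm^{-1/h}\le m$,

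$$\Pi_n(b)\le6\Lambda m+2LKm+6\Lambda m/\rho\le20L^2\Lambda Km.$$

Hence $N_n(b)\le41L^2\Lambda Km$. For an optimal action, the induction hypothesis gives $D_a(N_n(a))+1\le Km$. By (2), $D_z(n)+1\le41BL^2\Lambda Km\le K_zm$. □

*Proof of Theorem 1.* The variables $K_a$, $a\in A_z$, are determined by the random numbers below $z$. Lemma A.1 therefore gives

$$EK_z\le200B^4L^3\sum_{a\in A_z}EK_a\le200B^5L^3\max_{a\in A_z}EK_a.$$

Iterate this bound and apply Lemma A.3 at the root. □

### A.2 The Rule for Theorem 2(a)

Fix $\gamma\ge1$, and let $\ell(x)=(\log x)^{1/\gamma}$ for $x\ge1$. If $x>1$, $x'\ge1$, $\theta\ge1$ and $x\le\theta x'$, then

$$\ell(x)-\ell(x')\le\frac{\log\theta}{\ell(x)^{\gamma-1}}.\tag{9}$$

Indeed, for $x'\le x$ the left side is at most $(\ell(x)^\gamma-\ell(x')^\gamma)/\ell(x)^{\gamma-1}$.

The *mode* of an action is the most frequent payoff in its record. We take the largest such payoff in case of a tie, and $-\infty$ for an empty record. Let $w_a$ be one plus the length of the record, and let $s_a$ be $w_a$ minus the number of entries equal to the mode. At the $k$-th visit to a node, action $a$ is *due* if

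$$2\ell(w_a)-\ell(s_a)\le\ell(k).$$

It is a *candidate* if it is due or has the highest mode at the node. The rule takes the candidate with the smallest $w_a$, breaking ties by the numbering of the actions. Untried actions are always due.

For the analysis, say that the mode of $a$ is *wrong* if it differs from $u(o(a))$. Implied constants below depend only on $B$ and $\gamma$. Define

$$\kappa_0=1,\qquad\kappa_h=\kappa_{h-1}+\frac{\log(2B)+2^\gamma}{\kappa_{h-1}^{\gamma-1}}.$$

The ratios $\kappa_h/\kappa_{h-1}$ are bounded, so by the mean value theorem $\kappa_h^\gamma$ has bounded increments. Thus $\kappa_h=O(h^{1/\gamma})$ for $h\geq 1$.

**Lemma A.4.** *If $z$ has height at most $h$ and $y\ne o(z)$, then $\ell(n+1)-\ell(R_z^y(n)+1)\le\kappa_h$ for all $n\geq 0$.*

*Proof.* The claim is trivial at terminal nodes. Let $z$ be a decision node, assume the lemma for $h-1$, and write $\kappa=\kappa_{h-1}$. An action with a wrong mode has $\ell(w_a)-\ell(s_a)\le\kappa$. If such an action is not due at visit $k$, then

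$$\ell(k)\le\ell(w_a)+\min\{\kappa,\ell(w_a)\}.\tag{10}$$

Put $r=R_z^y(n)+1$. We may assume $\ell(n+1)\ge\kappa$, so $n\ge1$. Let $b$ be an action taken most often in the first $n$ visits, say $m$ times. Since $n+1\le2Bm$, inequality (9) gives $\ell(n+1)-\ell(m)\le\log(2B)/\kappa^{\gamma-1}$. It remains to show that

$$\ell(m)-\ell(r)\le\kappa+2^\gamma/\kappa^{\gamma-1}.\tag{11}$$

If $m\le2r$, the left side is at most $(\log2)^{1/\gamma}\le\kappa$. So suppose $m>2r$.

Consider the visit $k\ge m$ at which $b$ is taken for the $m$-th time. There every candidate has $w_a\ge w_b=m>2r$, so its mode is $u(y)$. If some candidate has $o(a)\ne y$, then (11) follows from the induction hypothesis applied to that action.

Otherwise $o(b)=y$, so $u(y)<u^*$, and $a^*$ is not a candidate. The highest mode at the node is $u(y)$, so the mode of $a^*$ is below $u(y)$ and is wrong. Since $u(y)$ is not its mode, $w_{a^*}\le2r$. With $\lambda=\ell(2r)$, inequality (10) gives $\ell(m)\le\lambda+\min\{\kappa,\lambda\}$.

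If $\lambda\le\kappa/2$, then $\ell(m)\le\kappa$. If $\lambda>\kappa/2$, then (9) gives $\lambda-\ell(r)\le2^\gamma/\kappa^{\gamma-1}$. In both cases (11) holds. □

Let $\alpha_h=(h/(h+1))^\gamma$ and $\beta_h=1-\alpha_h$. Then $1/(h+1)\le\beta_h\le\gamma/(h+1)$.

**Lemma A.5.** *There are numbers $\mu_h=O(h^{1+1/\gamma})$ such that, for every node $z$ of height at most $h$ and all $n\geq 0$,*

$$\log(D_z(n)+1)\le\alpha_h\log(n+1)+\beta_h\mu_h^\gamma.$$

*Proof.* Take $\mu_0=0$. Terminal nodes satisfy the claim for any $\mu_h\ge0$. Let $z$ be a decision node, and assume the claim for $h-1$ with $\mu=\mu_{h-1}$. Suppose a non-optimal action $b$ is taken $m\ge1$ times in the first $n$ visits, the last time at visit $k$. At that visit $w_b=m\le k\le n$.

*Case 1: $b$ is due.* Then $2\ell(m)\le\ell(n)+\ell(s_b)$. Since $s_b\le D_b(m-1)+1$,

$$\log s_b\le\alpha_{h-1}\log m+\beta_{h-1}\mu^\gamma.$$

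For $h\ge2$, put $p=(h+1)/(2h)$. Then

$$\ell(m)\le p\,\frac h{h+1}\,\ell(n)+(1-p)\,\frac h{h-1}\,\ell(s_b).$$

Convexity of $x\mapsto x^\gamma$ gives $\log m\le p\,\alpha_h\log n+(1-p)(\log s_b)/\alpha_{h-1}$. Substituting the bound on $\log s_b$ and rearranging,

$$\log m\le\alpha_h\log n+\beta_h\,\sigma_h\,\mu^\gamma,\qquad\text{where }\ \sigma_h=\frac{(h-1)\beta_{h-1}/\alpha_{h-1}}{(h+1)\beta_h}.$$

For $h=1$ we have $s_b=1$, and the same inequality holds with $\sigma_1=1$.

*Case 2: $b$ has the highest mode.* Then $b$ or $a^*$ has a wrong mode. An action with a wrong mode has $w_a\le2(D_a(w_a-1)+1)$. The induction hypothesis then gives $\log w_a\le\mu^\gamma+(\log2)/\beta_{h-1}$, so $\ell(w_a)\le\mu+h^{1/\gamma}$.

If the mode of $b$ is wrong, this bounds $\ell(m)$. If the mode of $a^*$ is wrong, then either $a^*$ is a candidate and $m\le w_{a^*}$, or (10) applies to $a^*$. In every case

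$$\ell(m)\le\nu:=\mu+h^{1/\gamma}+\kappa_{h-1}.$$

Since also $m\le n$, we obtain $\log m\le\alpha_h\log n+\beta_h\nu^\gamma$.

Now let $a$ be optimal. The number $\log(D_a(N_n(a))+1)$ is at most $\log(n+1)$, and also at most $\alpha_{h-1}\log(n+1)+\beta_{h-1}\mu^\gamma$. Since $\beta_h\le\beta_{h-1}$, a weighted average of these bounds is $\alpha_h\log(n+1)+\beta_h\mu^\gamma$.

There are at most $B$ terms in (2). So the claim holds for $h$ with

$$\mu_h=\max\{\sigma_h^{1/\gamma}\mu,\ \nu\}+((h+1)\log B)^{1/\gamma}.$$

It remains to bound $\mu_h$. The numerator of $\sigma_h$ is $\gamma\left(1+\frac{\gamma-1}{2h}+O(h^{-2})\right)$, and the denominator is $\gamma\left(1-\frac{\gamma-1}{2h}+O(h^{-2})\right)$. So $\sigma_h^{1/\gamma}\le1+1/h$ for large $h$, and then

$$\frac{\mu_h}{h+1}\le\frac{\mu_{h-1}}h+O(h^{1/\gamma-1}).$$

Summing gives $\mu_h=O(h^{1+1/\gamma})$. □

*Proof of Theorem 2(a).* Apply Lemma A.5 at the root, and note that $\beta_d\mu_d^\gamma=O(d^\gamma)$ and $t+1\le2t$. □

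### A.3 Generic Payoffs

*Proof of Theorem 4.* Let $l(a)$ be the number of terminal nodes of $\mathcal G_{\zeta(a)}$. Since payoffs are generic, $W$ is the number of these that have been reached. We prove two statements about every action by induction on height.

(i) If $1\le N<3l(a)-1$, then $N<3W-1$.

(ii) From the $(3l(a)-1)$-th use of $a$ onward, the play after $a$ follows the SPNE path of $\mathcal G_{\zeta(a)}$.

Applying (i) at $N=3l(a)-2$ shows that $W=l(a)$ from then on. Hence $N\le3W-1$ whenever $1\le N\le3l(a)-1$. The two statements also imply that $v(a)\ge2$ until $a$ has been used $3l(a)-1$ times, and that $v(a)=u(o(a))$ afterwards.

Both statements hold if $\zeta(a)$ is terminal. Suppose they hold for the $b\ge2$ actions at a node $z$ with $l$ terminal nodes below it. The first $b$ visits to $z$ try each action once. The first $3l-b$ visits take each $a'\in A_z$ exactly $3l(a')-1$ times, and all later visits follow the SPNE path. This gives (ii) for the action leading to $z$. When $z$ is the root, it gives the first assertion of the theorem.

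To check (i) for the action leading to $z$, there are three ranges. If $1\le N\le b$, then $W=N$. If $b<N\le3l-b$, summing $N\le3W-1$ over the actions at $z$ gives $N\le3W-b<3W-1$. If $N>3l-b$, then $W=l$. In each range (i) holds.

For the converse, start with generic payoffs below $1$. Choose a terminal node uniformly at random, and raise all payoffs there to $1$. Until that node is first reached, play is unchanged and every play is a mistake. In the original game, different terminal nodes cannot be first reached in the same period. So the expected number of plays before the chosen node is reached is at least $(n-1)/2$. □

## B Lower Bounds

Consider a ladder with decision nodes $z_k,\dots,z_1$, terminal node $z_0$, and all payoffs below $1$. Let $X_j(n)$ be the number of times the mover continues in the first $n$ visits to $z_j$.

To *attach a lock of length $h$*, replace $z_0$ by a chain of $h$ decision nodes of player 1, each with two actions. At each of them, one action ends the game with the payoffs of $z_0$, and the other moves on. Moving on at the last node gives every player the *prize* $1$. There are $2^h$ locks, according to which action moves on at each node. The resulting game has depth $k+h$, and its unique SPNE leads to the prize.

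**Lemma B.1.** *Fix a local rule. Suppose $EX_j(n)\le f_j(n)$ for all $j\le k$ and all $n$, where each $f_j$ is nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. Given $t\ge1$, put $x_k=t$ and $x_{j-1}=8j^2f_j(x_j)$. If $x_0\le2^{h-2}$, then for some lock of length $h$, with probability at least $1/2$ all of the first $t$ plays are mistakes.*

*Proof.* First replace the prize by the payoffs of $z_0$. Then the movers at $z_k,\dots,z_1$ behave exactly as in the ladder. By Markov's inequality,

$$P\big(X_j(\lfloor x_j\rfloor)>x_{j-1}\big)\le\frac1{8j^2}.$$

These probabilities sum to less than $1/4$, and each $X_j$ is nondecreasing. So with probability at least $3/4$, the lock is entered at most $\lfloor x_0\rfloor$ times in $t$ plays.

Every node of the lock sees a constant payoff. Its sequence of choices is therefore the same for all $2^h$ locks. Among the first $\lfloor x_0\rfloor$ paths in the play sequence of the lock, let $V_i$ be the number that move on at each of its first $i$ nodes. Going from the top down, let the action that moves on at node $i$ be the one these paths take less often in expectation. Then $EV_i\le EV_{i-1}/2$, and so

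$$P(V_h\ge1)\le2^{-h}x_0\le1/4.$$

Thus with probability at least $1/2$ the position of the prize is not reached in $t$ plays. Restoring the prize changes nothing until that position is first reached. □

If $f_j(x)=H_jx^{\alpha_j}$ and $P_j=\alpha_1\cdots\alpha_j$, with $P_0=1$, the recursion gives

$$\log x_0=\sum_{j=1}^kP_{j-1}\log(8j^2H_j)+P_k\log t.\tag{12}$$

**Lemma B.2.** *Suppose a family of ladders, one of each length $k$, satisfies $EX_j(n)\le H_jn^\alpha$, where $0<\alpha<1$, $H_j\ge1$ and $\sum_j\alpha^j\log H_j<\infty$. Then there is an $h$, independent of $k$, for which the conclusion of Lemma B.1 holds with $t=\lfloor2^{\alpha^{-k}}\rfloor$.*

*Proof.* By (12), $x_0$ is bounded uniformly in $k$. □

For Theorems 2 and 3 we use the *alternating ladder*. Player 1 moves at $z_j$ for odd $j$, and player 2 for even $j$. An exit pays $\frac12$ to the mover and $0$ to the other player, and $z_0$ pays $(0,\frac12)$. The subgame at $z_j$ belongs to $\Gamma^*(j)$, and its only SPNE path exits at once. Hence $EX_j(n)\le M_j(n)$. With a lock attached, the game belongs to $\Gamma^*(k+h)$. So if $M_j\le f_j$ for all $j$, Lemma B.1 shows that

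$$x_0\le2^{h-2}\quad\Longrightarrow\quad M_{k+h}(t)\ge t/2.\tag{13}$$

*Proof of Theorems 2(b) and 3(a).* In both statements $M_d(t)\le K_dt^{\alpha_d}$ with $\alpha_d\le d/(d+1)$. In Theorem 3(a) we take $K_d=C^d$, and may assume $C\ge3$.

Let $h=k$ and $t=\lceil(3K_{2k})^{2k+1}\rceil$. Then $M_{2k}(t)\le t/3$, so (13) forces $x_0>2^{k-2}$. By (12), for every $k$,

$$(k-2)\log2<\sum_{j=1}^kP_{j-1}\log(8j^2K_j)+(2k+1)P_k\log(6K_{2k}).\tag{14}$$

In Theorem 2(b), $P_j=(j+1)^{-\gamma}$. Suppose $\log K_d=o(d^\gamma)$. Then the terms of the sum tend to zero, and the last term is $o(k)$. This contradicts (14).

In Theorem 3(a), put $g_j=j/(j+1)-\alpha_j\ge0$. Then

$$(j+1)P_j\le\prod_{i\le j}(1-g_i).$$

If $\sum_jg_j=\infty$, then $P_j=o(1/j)$. Since $\log K_d=O(d)$, the right side of (14) is again $o(k)$, a contradiction. □

*Proof of Theorem 3(b).* Suppose the conclusion fails. Then $\log K_d=O(\theta^d)$ for some $\theta$ with $1<\theta<1/\alpha$. Lemma B.2 applies to the alternating ladders with $H_j=K_j$. For a fixed $h$ and $t=\lfloor2^{\alpha^{-k}}\rfloor$, it gives $K_{k+h}\,t^\alpha\ge t/2$. So $\log K_{k+h}$ grows at least like $\alpha^{-k}$, a contradiction. □

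*Proof of Theorem 3(c).* Suppose that for every $c$ we have $K_d<\mathrm{tw}(d-c)$ for all large $d$. Taking $c=2$, we find a constant $H$ with $8j^2K_j\le H\,\mathrm{tw}(j-1)$ for all $j\ge1$. Choose $H'\ge1$ with $H(3+\log_2H')\le H'$, and let $f_j(x)=K_j\log_2(1+x)$. If $x_j\le H'\,\mathrm{tw}(j)^2$, then

$$x_{j-1}\le H\,\mathrm{tw}(j-1)\big(1+\log_2H'+2\,\mathrm{tw}(j-1)\big)\le H'\,\mathrm{tw}(j-1)^2.$$

So $t=\mathrm{tw}(k)$ gives $x_0\le H'$. Fix $h$ with $2^{h-2}\ge H'$. By (13), for all large $k$,

$$K_{k+h}\ge\frac{\mathrm{tw}(k)}{2(1+\mathrm{tw}(k-1))}\ge\mathrm{tw}(k-1).$$

This contradicts the supposition with $c=h+1$. □

*Proof of Theorem 5.* Let player $j$ move at $z_j$. She receives $\frac12$ at her own exit and $0$ at every other terminal node of the ladder. With the actions numbered as in the one-move game, her history has the same law as in that game. So $EX_j(n)\le Hn^\alpha$ for a constant $H$, and Lemma B.2 applies. □

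*Proof of Proposition 2.* Take the one-player ladder in which the exit at $z_j$ pays $j/(j+1)$ and $z_0$ pays $0$. Exiting at $z_j$ beats every later payoff by at least $\Delta_j=1/(j(j+1))$. Fix $j$, and write $X_n=X_j(n)$ and $Y_n=n-X_n$.

Under simple recollection, the player continues only if a wild card is drawn for one of the two actions. Under sample averaging, she continues only if the exit is untried or one of the two scaled errors is at least $\Delta_j/2$ in absolute value. By Markov's inequality, in both models the probability of continuing at visit $n+1$ is at most

$$Jj^2\left(\frac1{X_n+1}+\frac1{Y_n+1}\right)$$

for a constant $J$ that depends only on the law of $\varepsilon$.

In both models the player exits whenever the copy of $\varepsilon$ for the exit exceeds $1$ and the other copy is negative. This event has a fixed probability $p>0$. So $Y_n$ dominates a binomial variable with parameters $n$ and $p$, and $E[1/(Y_n+1)]\le1/(p(n+1))$.

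Continuing raises $X_n^2$ by at most $2(X_n+1)$, and $X_n+1\le n+1$. Hence

$$EX_{n+1}^2-EX_n^2\le2Jj^2(1+1/p).$$

It follows that $EX_j(n)=O(j\sqrt n)$, and Lemma B.2 applies with $\alpha=1/2$. □
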